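\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A short proof of termination for stochastic gradient descent\\ for binary classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baghal, Paquette and Vavasis stop constant step-size stochastic gradient descent (SGD) on the logistic or hinge loss as soon as a sample has margin at least one. For Gaussian data they bound the expected stopping time when the noise is small, and show by a second argument that it is finite when the noise is large and the step-size is small. We derive both theorems from one drift inequality, whose proof takes about a page. The resulting bound is explicit, does not depend on the dimension, and holds for every noise level and every step-size. It also applies to the version of the test that reuses the training sample, whose analysis was left open.
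\end{abstract}

\section{Introduction}

Training a homogeneous linear classifier amounts to solving
\begin{equation}\label{eq:problem}
\min_{\btheta\in\R^d} f(\btheta):=\bE\,\ell(\bxi^T\btheta),
\end{equation}
where $\bxi$ is a data point multiplied by its label $\pm1$ and $\ell$ is the logistic or hinge loss. \citet{BPV} proposed to run SGD on \eqref{eq:problem} with a constant step-size $\alpha$, and to stop the first time a sample $\hat\bxi$ satisfies $\hat\bxi^T\btheta\ge1$. Their main results concern the stopping time $T$ when $\bxi\sim N(\bmu,\sigma^2I_d)$. They bound $\bE[T]$ explicitly in a low variance regime (their Theorem~2), and prove $\bE[T]<\infty$ for small $\alpha$ in a high variance regime (their Theorem~3). They then bound, in terms of $\bE[T]$, the component of $\btheta_T$ orthogonal to the optimal direction (their Theorem~4).

Their proof chooses a target set for each regime, bounds the expected time of the $m$th visit to that set, and sums over $m$. The low regime requires a series of Gaussian tail estimates for the excursions from the set. The high regime requires the location of the minimizer of $f$ and growth bounds for $f$ around it. This suggests a question:
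\begin{center}
Can one bound $\bE[T]$ by looking at a single step of SGD, in the same way for all $\sigma$?
\end{center}

\paragraph{Our contributions.}
We show that one can. Let $p(\btheta)$ be the probability that the test fires at $\btheta$. The proof has two steps.
\begin{enumerate}
\item At every $\btheta$, either $p(\btheta)\ge\Phi^c(\sigma/\norm{\bmu})$, where $\Phi^c$ is the standard normal tail, or the next step increases $\bmu^T\btheta$ by at least $\alpha\norm{\bmu}^2/32$ on average.
\item It follows that a truncated linear function of $\bmu^T\btheta$ decreases at a fixed rate, up to an error proportional to $p(\btheta)$. Along the run, the probabilities $p(\btheta_k)$ have expected sum at most one, because the algorithm stops only once.
\end{enumerate}
Return times, excursions and growth bounds for $f$ are not needed, and there is no division into regimes. We obtain Theorems~2--4 of \citet{BPV} in full, with a smaller bound in the first and no restriction on the step-size in the second.

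\paragraph{Related works.}
The closest work is \citet{BPV}, and our comparisons refer to that paper; the test is also studied in the thesis of \citet{Baghal}. From that paper we take the idea of measuring progress by $\bmu^T\btheta$, which appears in its low regime drift function $(M-\bmu^T\btheta)^2$. We also follow it in splitting a sample along and orthogonally to $\btheta$, and in using that a margin lies below its mean half of the time.

The remaining tools are classical. Summing a drift inequality with an error term is the argument behind the Comparison Theorem of \citet[Chapter~14]{MT}. Gaussian integration by parts \citep{Stein} is standard for logistic regression with Gaussian data; see, \textit{e.g.}, \citet{CM}. Our proof of the angle bound is the usual proof of Wald's identity. For recent stopping-time bounds for SGD in other models, see \citet{Kale} on separable logistic regression and \citet{Jahn} on the discrepancy principle. What we add is the alternative in step~1 and its use with the error term in step~2.

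\section{Background and preliminaries}

Vectors are bold and $\norm{\cdot}$ is the Euclidean norm. We write $\varphi$ and $\Phi$ for the density and distribution function of $Z\sim N(0,1)$, and $\Phi^c=1-\Phi$.

\paragraph{Normal distributions.}
Integration by parts and direct integration give
\begin{equation}\label{eq:parts}
\bE[Zh(Z)]=\bE[h'(Z)],\qquad \bE[Z1_{\{Z\le z\}}]=-\varphi(z),\qquad \bE|Z|=\sqrt{2/\pi},
\end{equation}
for any $z\in\R$ and any smooth $h$ with $h$ and $h'$ bounded.

Let $\bxi\sim N(\bmu,\sigma^2I_d)$ and $\btheta\ne\bm0$, and put $m=\bmu^T\btheta$, $\tau=\sigma\norm{\btheta}$ and $\bm u=\btheta/\norm{\btheta}$. We can write $\bxi=\bmu+\sigma Z\bm u+\bm w$, where $\bm w$ is orthogonal to $\bm u$, has mean zero and is independent of $Z$. Then $\bxi^T\btheta=m+\tau Z$, and for every bounded measurable $h$,
\begin{equation}\label{eq:project}
\bE\big[h(\bxi^T\btheta)\,\bxi\big]=\bE\big[h(m+\tau Z)\,(\bmu+\sigma Z\bm u)\big].
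\end{equation}

\section{Stopping criterion for stochastic gradient descent}

The logistic loss is $\ell(x)=\log(1+e^{-x})$ and the hinge loss is $\ell(x)=\max(1-x,0)$. With step-size $\alpha>0$, the SGD iterates are
\begin{equation}\label{eq:sgd}
\btheta_{k+1}=\btheta_k+\alpha\, g(\bxi_{k+1}^T\btheta_k)\,\bxi_{k+1},
\qquad
g(x):=\begin{cases}1/(1+e^x)&\text{(logistic)},\\ 1_{\{x\le1\}}&\text{(hinge)}.\end{cases}
\end{equation}
In both cases $0\le g\le1$.

\paragraph{Termination test.}
Given test samples $\hat\bxi_k$, the algorithm returns $\btheta_T$, where
\[
T:=\inf\{k\ge0:\hat\bxi_k^T\btheta_k\ge1\}.
\]
When $\btheta_0=\bm0$ the test cannot fire at $k=0$, so this agrees with the definition in \citet{BPV}, who take $k>0$.

\begin{assumption}\label{as:gauss}
The pairs $(\hat\bxi_k,\bxi_{k+1})$, $k\ge0$, are independent and identically distributed. Each member of a pair has law $N(\bmu,\sigma^2I_d)$, where $\bmu\ne\bm0$ and $\sigma>0$.
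\end{assumption}

This assumption is in force from now on. It allows the two members of a pair to be dependent. If they are independent we speak of the \textit{fresh-sample test}, which is the one analyzed by \citet{BPV}. The choice $\hat\bxi_k=\bxi_{k+1}$ gives the zero-overhead test used in their experiments.

\paragraph{The minimizer.}
The angle bound is stated in terms of the minimizer $\btheta^*$ of $f$, and uses only that $\bmu$ is a multiple of $\btheta^*$. To see this, note that $\nabla f(\btheta)=-\bE[g(\bxi^T\btheta)\bxi]$ by dominated convergence. Since $\nabla f(\bm0)=-g(0)\bmu\ne\bm0$, we have $\btheta^*\ne\bm0$. By \eqref{eq:project}, the equation $\nabla f(\btheta^*)=\bm0$ says that $\bE[g(\bxi^T\btheta^*)]\,\bmu$ is a multiple of $\btheta^*$, and this expectation is positive.

\section{Analysis of stopping criterion}

Throughout, $\ell$ is either loss and
\[
b:=\alpha\norm{\bmu}^2,\qquad s:=\frac{\sigma}{\norm{\bmu}},\qquad \delta:=\Phi^c(s)<\tfrac12 .
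\]
We state the results first and prove them in the subsections that follow.

\begin{theorem}[All regimes]\label{thm:main}
Let $\btheta_0=\bm0$. For every $\alpha>0$, $\sigma>0$ and $d\ge1$,
\begin{equation}\label{eq:main}
\bE[T]\le\frac{64}{b}+\frac{1024\,(1+s^2)}{\Phi^c(s)}.
\end{equation}
Moreover, $\bE[T]<\infty$ from any starting point.
\end{theorem}

This contains the high regime theorem of \citet[Theorem~3]{BPV}, without its condition on $\alpha$. Their low regime theorem \citep[Theorem~2]{BPV} is the following consequence.

\begin{corollary}[Low regime]\label{cor:low}
Let $(c,M)=(0.33,\,501+640b)$ for the logistic loss and $(c,M)=(1.25,\,501+782b)$ for the hinge loss. If $\btheta_0=\bm0$ and $\sigma\le c\norm{\bmu}$, then
\[
\bE[T]\le2+\frac{2M^2}{b}\left(\Phi^c\Big(\frac{\norm{\bmu}}{\sigma}\Big)+\frac{\alpha\sigma^3}{\norm{\bmu}\sqrt{2\pi}}\exp\Big(-\frac{\norm{\bmu}^2}{2\sigma^2}\Big)+1\right).
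\]
\end{corollary}

\begin{proof}
For both losses $s\le1.25$, so $1+s^2\le2.5625$ and $\Phi^c(s)>0.1$. Hence \eqref{eq:main} gives
\[
\bE[T]\le\frac{64}{b}+26240\le\frac{2\cdot501^2}{b}+4\cdot501\cdot640\le\frac{2M^2}{b}.\qedhere
\]
\end{proof}

The last statement, on the direction of the returned classifier, is \citet[Theorem~4]{BPV}.

\begin{theorem}[Angle bound]\label{thm:angle}
Let $\btheta_0=\bm0$ and let $\bm v$ be a unit vector with $\bm v^T\btheta^*=0$. For the fresh-sample test,
\[
\bE|\bm v^T\btheta_T|\le\sigma\alpha\sqrt{2/\pi}\;\bE[T].
\]
For any test satisfying Assumption~\ref{as:gauss}, the same holds with $\bE[T]+1$ in place of $\bE[T]$.
\end{theorem}

\subsection{Expected stopping time, proof of Theorem \ref{thm:main}}

Fix $\btheta\in\R^d$ and take one step from it with a sample $\bxi\sim N(\bmu,\sigma^2I_d)$. Define
\[
\btheta^+:=\btheta+\alpha g(\bxi^T\btheta)\bxi,\qquad
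\Delta:=\bmu^T(\btheta^+-\btheta),\qquad
p(\btheta):=\bP(\bxi^T\btheta\ge1).
\]
Since $|\Delta|\le\alpha|\bmu^T\bxi|$, we have
\begin{equation}\label{eq:second}
\bE[\Delta^2]\le b^2(1+s^2).
\end{equation}
The first lemma says that SGD makes progress wherever the test is unlikely to fire.

\begin{lemma}[Stop or advance]\label{lem:advance}
If $p(\btheta)<\delta$, then $\bmu^T\btheta<1$ and $\bE[\Delta]\ge b/32$.
\end{lemma}

\begin{proof}
If $\btheta=\bm0$, then $\bE[\Delta]=g(0)b\ge b/2$. Otherwise let $m=\bmu^T\btheta$, $\tau=\sigma\norm{\btheta}$ and $z=(1-m)/\tau$. Then $p(\btheta)=\Phi^c(z)$, so the hypothesis reads $z>s$. In particular $m<1$. Let $\rho$ be the cosine of the angle between $\btheta$ and $\bmu$. The inner product of \eqref{eq:project} with $\alpha\bmu$ gives
\[
\bE[\Delta]=b\,\bE\big[(1+s\rho Z)\,g(m+\tau Z)\big].
\]

\textbf{Logistic loss.} We have $s\rho\tau\le1$. This is clear if $\rho\le0$; if $\rho>0$, then $m>0$ and $s\rho\tau\le z\tau=1-m<1$. Put $G=g(m+\tau Z)$. By \eqref{eq:parts} and $g'=-g(1-g)$,
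\[
\bE[\Delta]/b=\bE\big[G-s\rho\tau\,G(1-G)\big]\ge\bE[G^2]\ge\tfrac1{32}.
\]
The last step holds because $G\ge g(1)>\frac14$ on the event $\{Z\le0\}$.

\textbf{Hinge loss.} Here $g(m+\tau Z)=1_{\{Z\le z\}}$. By \eqref{eq:parts} and $s\rho<z$,
\[
\bE[\Delta]/b=\Phi(z)-s\rho\,\varphi(z)\ge\Phi(z)-z\varphi(z)\ge\tfrac12 .
\]
The last step holds because $z>0$ and $\Phi(z)-\frac12=\int_0^z\varphi(t)\,dt\ge z\varphi(z)$.
\end{proof}

We turn this into an inequality valid on all of $\R^d$. Set
\[
K:=\frac{8b(1+s^2)}{\delta},\qquad V(\btheta):=\max\big(1+K-\bmu^T\btheta,\;0\big).
\]

\begin{lemma}[Drift inequality]\label{lem:drift}
For every $\btheta\in\R^d$,
\[
\bE[V(\btheta^+)]\le V(\btheta)-\frac{b}{64}+Kp(\btheta).
\]
\end{lemma}

\begin{proof}
Suppose $p(\btheta)\ge\delta$. Since $V(\btheta^+)-V(\btheta)\le|\Delta|$, the bound \eqref{eq:second} gives
\[
\bE[V(\btheta^+)]-V(\btheta)\le b\sqrt{1+s^2}\le K\delta-\frac b{64}\le Kp(\btheta)-\frac b{64}.
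\]
Suppose $p(\btheta)<\delta$. Lemma~\ref{lem:advance} gives $\bmu^T\btheta<1$, so $V(\btheta)>K$ and
\[
V(\btheta)-V(\btheta^+)=\min(\Delta,V(\btheta))\ge\min(\Delta,K)\ge\Delta-\frac{\Delta^2}{4K},
\]
where the last step uses $(\Delta-2K)^2\ge0$. By Lemma~\ref{lem:advance} and \eqref{eq:second}, the right-hand side has expectation at least $b/32-b\delta/32\ge b/64$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The iterate $\btheta_k$ and the event $\{T\ge k\}$ are determined by the pairs of index less than $k$. They are therefore independent of $(\hat\bxi_k,\bxi_{k+1})$. In particular,
\[
\bE\big[p(\btheta_k)1_{\{T\ge k\}}\big]=\bP(T=k).
\]
Let $a_k:=\bE[V(\btheta_k)1_{\{T\ge k\}}]$. Since $V\ge0$, Lemma~\ref{lem:drift} gives
\[
0\le a_{k+1}\le\bE\big[V(\btheta_{k+1})1_{\{T\ge k\}}\big]\le a_k-\frac b{64}\,\bP(T\ge k)+K\,\bP(T=k).
\]
Sum over $0\le k\le n$, use $\sum_k\bP(T=k)\le1$, and let $n\to\infty$ to obtain
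\begin{equation}\label{eq:general}
\frac b{64}\big(\bE[T]+1\big)\le V(\btheta_0)+K.
\end{equation}
So $\bE[T]$ is finite. For $\btheta_0=\bm0$ the right-hand side equals $1+2K$, which gives \eqref{eq:main}.
\end{proof}

If the test at $k=0$ is skipped and $\btheta_0\neq\bm 0$, finiteness follows by applying \eqref{eq:general} from $\btheta_1$, since $\bE[V(\btheta_1)]<\infty$.

\subsection{Angle bound, proof of Theorem \ref{thm:angle}}

\begin{proof}[Proof of Theorem \ref{thm:angle}]
Since $\bmu$ is a multiple of $\btheta^*$, we have $\bm v^T\bxi_{k+1}\sim N(0,\sigma^2)$. By Theorem~\ref{thm:main}, $T$ is almost surely finite, and \eqref{eq:sgd} gives
\[
|\bm v^T\btheta_T|\le\alpha\sum_{k\ge0}|\bm v^T\bxi_{k+1}|\,1_{\{T>k\}}.
\]
For the fresh-sample test, $\{T>k\}$ is independent of $\bxi_{k+1}$, so the right-hand side has expectation $\alpha\sigma\sqrt{2/\pi}\,\bE[T]$. In general, bound $1_{\{T>k\}}$ by $1_{\{T\ge k\}}$, which is always independent of $\bxi_{k+1}$.
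\end{proof}

\section{Conclusions}

The termination theorems of \citet{BPV} follow from Lemma~\ref{lem:drift} and a telescoping sum. For bounded $\sigma/\norm{\bmu}$ the bound has order $1+1/b$, whereas theirs has order at least $b+1/b$. The order $1/b$ is what one expects from the noiseless case, where each step raises $\bmu^T\btheta$ by at most $b$ and so $T\ge1/b$. We have not optimized the numerical constants or the dependence on $\sigma/\norm{\bmu}$. Apart from the second moment bound \eqref{eq:second}, the proof of Theorem~\ref{thm:main} uses normality only in Lemma~\ref{lem:advance}. Extending that lemma is thus the main step toward a bound for other data distributions.

\begin{thebibliography}{9}

\bibitem[Baghal(2021)]{Baghal}
S.~Baghal.
\newblock \emph{Simple Termination Criteria for Stochastic Gradient Descent Algorithm}.
\newblock PhD thesis, University of Waterloo, 2021.

\bibitem[Baghal et~al.(2020)]{BPV}
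S.~Baghal, C.~Paquette, and S.~A. Vavasis.
\newblock A termination criterion for stochastic gradient descent for binary classification.
\newblock arXiv:2003.10312, 2020.

\bibitem[Chen and Mazumdar(2026)]{CM}
J.~Chen and A.~Mazumdar.
\newblock Finite-sample performance of gradient descent in logistic regression with Gaussian design.
\newblock arXiv:2606.21683, 2026.

\bibitem[Jahn et~al.(2026)]{Jahn}
T.~Jahn, L.~Pillaud-Vivien, and A.~Schertzer.
\newblock Minimax-optimal early stopping for SGD via the discrepancy principle.
\newblock arXiv:2609.11273, 2026.

\bibitem[Kale et~al.(2026)]{Kale}
S.~Kale, P.~Manupriya, P.~Marion, F.~Bach, and A.~Raj.
\newblock Exponential convergence of (stochastic) gradient descent for separable logistic regression.
\newblock arXiv:2602.18946, 2026.

\bibitem[Meyn and Tweedie(2009)]{MT}
S.~P. Meyn and R.~L. Tweedie.
\newblock \emph{Markov Chains and Stochastic Stability}.
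\newblock Cambridge University Press, second edition, 2009.

\bibitem[Stein(1981)]{Stein}
C.~M. Stein.
\newblock Estimation of the mean of a multivariate normal distribution.
\newblock \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\end{thebibliography}

\end{document}
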